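# Distributed Quadratic Optimization over Digraphs with Quantized Communication: Tight Square-Root Bounds for Certified Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rikos et al. showed that the anonymous nodes of a strongly connected digraph can minimize a sum of quadratic costs, up to one quantization level, by exchanging integers and stopping once their estimates agree. Their time bound is exponential in the diameter $D$. We determine how fast this type of computation can be. For $n$ nodes and $m$ edges, we give an algorithm that returns the exact minimizer, never errs, and stops after $\tilde O(D+\min\{\sqrt m,\sqrt{nD},n^{2/3}\})$ expected steps. It uses messages of logarithmic length and needs neither identifiers nor a bound on $n$. We then prove that every iteration in which agreement certifies the answer needs $\Omega(\sqrt{n/(B\log n)})$ steps with $B$-bit messages, even with bounded inputs on sparse digraphs of logarithmic diameter. Hence the optimal time in this class is $\tilde\Theta(D+\sqrt n)$, both on sparse networks and on networks of polylogarithmic diameter, provided $D\ge C\log n$.

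## I. Introduction

Task scheduling and model aggregation both require a network to minimize a sum of quadratic functions, that is, to compute a weighted average. With bidirectional links this can be done along a spanning tree. With one-way links a node does not learn where its messages go, and the problem is much harder.

Rikos et al. [1] solve it with the mass-splitting iteration of [2], which is still used as an inner loop in recent optimization methods [3]. The minimizer always lies between the smallest and the largest local estimate. A max/min-consensus test, as in [4], can therefore stop the nodes with no risk of error. Theorem 1 of [1] states that this happens in finite time. Its proof gives, with probability $(1-\varepsilon)^{y^{init}+n}$, a bound of order
$$
(y^{init}+n)\,D\,(1+\mathcal D^+_{\max})^{D}\log(1/\varepsilon), \tag{1}
$$
where $y^{init}$ is the total initial error and $\mathcal D^+_{\max}$ is the largest out-degree.

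The exact quantized algorithm of [5] has a stated bound that is superlinear in $n$. The sampling methods of [6], [7] are faster, but they are approximate and can err. To our knowledge, no published error-free algorithm for this model has a worst-case bound sublinear in $n$, even at logarithmic diameter.

**Main Contributions.**

- Under the assumptions of [1], we compute the exact minimizer without error, and replace (1) by $O(R\log^2R)$, where
$$R=D+\min\{\sqrt m,\ \sqrt{nD},\ n^{2/3}\}.$$
The bound does not depend on the inputs (Theorem 1).
- We prove a square-root lower bound for every iteration in which agreement certifies the answer. The iteration may be nonlinear, randomized, and use unlimited memory (Theorem 2).
- The bounds match up to logarithmic factors on sparse networks and on networks of polylogarithmic diameter (Corollary 1).

Several tools come from earlier work. Cluster merging over one-way links appears in [10], the switch from local merging to global pipelining in [11], and the cancellation of internal edge labels in [12], [13]. Our lower-bound networks have long parallel parts and a narrow shortcut, as in [14]. Assembling a network from copies of anonymous nodes goes back to [15]. The new ingredients are signed mass transfers that certify the result, a proof that every certifying iteration approximately conserves a hidden quantity, and a random network from which that quantity cannot be drained without feedback.

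**Paper Organization.** Sections II and III give the model and the problem. Section IV presents the algorithm and both theorems. Section V compares them with earlier results, and Section VI concludes. The proofs are in the appendices.

## II. Notation and Preliminaries

**Notation.** The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. All unnamed constants are absolute.

**Network Preliminaries.** The network is a digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ edges. An edge carries messages from its *tail* to its *head*. Node $v_j$ numbers its outgoing edges as *ports* $1,\dots,\mathcal D_j^+$, but does not know where they lead. In each synchronous step it may send one message per port. Nodes have private random bits, have no identifiers, and do not know $n$.

A *pointer* is an outgoing edge selected by its tail, with at most one per node. If the pointers contain no cycle, they form a forest whose *roots* are the nodes without a pointer. We use two standard pipelining facts [17], [18]. An *item* consists of $O(1)$ integers.

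- *Flooding.* If every node forwards each item once on all ports, then $p$ items reach all nodes in $O(p+D)$ steps.
- *Gathering.* In a pointer tree of depth at most $L$, $p$ items reach the root in $O(p+L)$ steps. The same holds for sums or XORs of values filed under $p$ distinct keys, by sending the keys in increasing order.

Neither operation uses an edge backwards.

## III. Problem Formulation

Node $v_j$ holds $f_j(x)=\frac12\alpha_j(x-\rho_j)^2$, with $\alpha_j\in\mathbb Z_{>0}$ and $\rho_j\in\mathbb Z$. The nodes must compute the minimizer of $\sum_jf_j$,
$$
x^*=\frac{\sum_j\alpha_j\rho_j}{\sum_j\alpha_j},
$$
by exchanging integers, and then stop. Put $W=\sum_j\alpha_j(1+|\rho_j|)\ge n$.

The next definition isolates the property behind the stopping rule of [1].

**Definition 1.** An *iteration* is a local update rule under which each node $v_j$ *accepts*, at each step $k$, a set $\mathcal Q_j[k]\subseteq\mathbb Z$. It *settles* when some integer is accepted by all nodes. It is *certifying* if, on every strongly connected digraph, for all inputs and at every step, each integer $q$ accepted by all nodes satisfies $|q-x^*|\le1$ with probability one.

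The rule may contain guesses of $n$ and $D$, but it must remain certifying when they are wrong.

In [1], node $v_j$ holds a pair $(y_j,z_j)$ with $z_j>0$, and $\sum_jy_j/\sum_jz_j=x^*$. Let it accept the integers $q$ with $\lceil y_j/z_j\rceil-1\le q\le\lfloor y_j/z_j\rfloor$. This iteration is certifying, and the max/min test of [1] checks exactly whether it has settled. Every mass-conserving implementation of ratio consensus is also certifying, with $\mathcal Q_j=\{q:|q-y_j/z_j|\le1\}$.

## IV. Quantized Distributed Solution

We keep the two assumptions of [1].

**Assumption 1.** $\mathcal G_d$ is strongly connected.

**Assumption 2.** All nodes know a common upper bound $D$ on the diameter.

### A. Exact Solution in Square-Root Time

The algorithm makes *attempts* with a parameter $S$, a power of two. Put $L=\lceil6S\ln S\rceil$. An attempt follows a fixed schedule of $O(S\log^2S)$ steps. A node abandons any subroutine that overruns its slot or whose data are inconsistent.

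Each node holds a *mass* $(y_j,z_j)\in\mathbb Z^2$. Mass changes only by *transfers*, in which the tail of an edge subtracts a pair and the head adds it in the same step. Negative entries are allowed.

**Step 1. Initialization.** Node $v_j$ sets $(y_j,z_j)=(\alpha_j\rho_j,\alpha_j)$, erases its pointer, and draws a uniform *label* from $\{1,\dots,S^8\}$. On each port it sends its label and the port number. This pair is the *edge label*, now known at both ends.

**Step 2. Growing Trees.** A tree with $\sigma$ members is *small* if their in-degrees sum to at most $S$, or if $\sigma\min\{\sigma,D\}\le S$. An *escape route* is a simple directed path from the root on which only the last node is outside the tree. The following phase is performed $\log_2S$ times.

1. Each small tree that does not span $\mathcal V$ finds an escape route. Its members on the route redirect their pointers along it.
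2. Each node drops its pointer independently with probability $1/S$.
3. On each remaining pointer cycle, the node of smallest label drops its pointer.

**Step 3. Linking Trees.** All nodes learn a common set of edges that, ignoring directions, forms a spanning tree on the set of pointer trees. They also learn the root labels at both ends of each such edge.

**Step 4. Moving the Mass.** Masses are gathered at the roots, and the totals are flooded. The *target* is the tree with the smallest root label. Removing a linking edge separates some trees from the target; let $\mu$ be their total mass. The tail of that edge transfers $\mu$ if it lies in one of those trees, and $-\mu$ otherwise. Masses are then gathered again.

**Step 5. Determining when to Stop.** Node $v_j$ sets
$$
(m_j,M_j)=\begin{cases}(y_j/z_j,\ y_j/z_j),&z_j>0,\\ (+\infty,-\infty),&y_j=z_j=0,\\ (-\infty,+\infty),&\text{otherwise.}\end{cases}
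$$
In $D$ steps the nodes compute $\min_jm_j$ and $\max_jM_j$, sending fractions as pairs of integers.

> **Algorithm 1. Exact Quantized Distributed Optimization**
>
> **Input:** $\alpha_j,\rho_j,D$ at each node $v_j$.
>
> **Initialization:** $S$ is the least power of two with $S\ge\max\{2,D\}$.
>
> **Iteration:** Perform Steps 1–5. If $\min_jm_j=\max_jM_j$, stop. Otherwise double $S$ and repeat.
>
> **Output:** $\max_jM_j$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

1. *Whenever it stops, all nodes stop together and output exactly $x^*$. Its underlying iteration is certifying.*
2. *It stops within $O(R\log^2R)$ steps, both in expectation and with probability $1-O(R^{-3})$.*
3. *Messages in the attempt with parameter $S$ have $O(\log(WS))$ bits. In particular, with probability $1-O(R^{-3})$, all messages have $O(\log(WD))$ bits.*

*Proof.* See Appendix A.

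**Remark 1.** Random labels can collide, and a node generally does not know which tree it belongs to. Neither fact threatens correctness, because Steps 2 and 3 only propose transfers and Step 5 checks their outcome.

### B. A Matching Lower Bound

**Theorem 2.** *There are constants $c,C>0$ such that the following holds for all large $n$, with $K=10^5$. Let $B,T\ge1$ be integers with*
$$BT^2\ln n\le cn.$$
*Consider a certifying iteration whose messages have at most $B$ bits during the first $T$ steps on $n$-node networks with $\alpha_j=1$ and $\rho_j\in\{0,K\}$. Then there is such a network, with at most $3n$ edges and diameter at most $C\ln n$, on which the iteration settles within $T$ steps with probability at most $1/2$.*

*Proof.* See Appendix B.

**Corollary 1.** *Let $C\ln n\le D\le n$, and let the inputs be polynomially bounded. Consider certifying iterations with messages of polylogarithmic length, stopped by a $D$-step max/min test. Their optimal worst-case median running time, over $n$-node digraphs of diameter at most $D$, is $\tilde\Theta(D+\sqrt n)$ in each of these cases:*

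- *$D$ is polylogarithmic in $n$;*
- *the digraphs are restricted to $\tilde O(n)$ edges;*
- *$D\ge n^{2/3}$.*

*Proof.* In each case $R=\tilde O(D+\sqrt n)$, so Theorem 1 gives the upper bound. The test takes $D$ steps, and Theorem 2 gives the other term. ∎

## V. Comparison with Current Literature

Theorem 1 applies to the scheduling and aggregation problems of [1], since both ask for a weighted average. On a network of polylogarithmic diameter it gives $\tilde O(\sqrt n)$ steps. The bound (1) is at least linear in $n$ and in the initial error. The price of the improvement is more memory at each node.

Flooding all inputs under random labels takes $O(n)$ steps and can err when labels collide. Recent counting algorithms for anonymous directed dynamic networks use leaders and a linear number of rounds [9].

Kuhn and Oshman [8] study nodes that broadcast without knowing their out-degrees. In that model exact counting takes $\Omega(n/B)$ rounds at diameter two, and computing a minimum takes $\Omega(\sqrt{n/B})$ rounds if no good diameter bound is known. Those results do not apply to the model of [1], where nodes address their ports separately. Theorem 2 does.

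For bounded inputs, the sampling approach of [6], [7] estimates $x^*$ within distance one in $\tilde O(D)$ steps, with a small probability of error. Theorem 2 therefore shows that requiring agreement to be a certificate raises the cost from polylogarithmic to about $\sqrt n$.

## VI. Conclusions and Future Directions

The guarantee of [1] can be achieved, with an exact output, in $\tilde O(D+\min\{\sqrt m,\sqrt{nD},n^{2/3}\})$ steps. Among certifying iterations this is optimal up to logarithms in the cases of Corollary 1.

Two questions remain open. For dense digraphs of intermediate diameter, our bounds differ by a factor of up to $\tilde O(n^{1/6})$. Also, Theorem 2 does not cover algorithms whose correctness relies on identifiers, on $n$, or on using $D$ for more than detecting agreement.

## Appendix A: Proof of Theorem 1

We first analyze one attempt with $S\ge R$. Since $m\ge n$, we then have $D\le S$, $n\le S^2$ and $m\le S^4$.

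**Lemma 1.** *If the labels are distinct and the pointers form a forest of depth less than $L$, then part 1 of a phase can be performed in $O(L)$ steps.*

*Proof.* By gathering two sums, each root learns whether its tree is small. Consider a small tree with $\sigma<n$ members.

Suppose the in-degrees sum to at most $S$. Each member reports its label, its out-degree and the labels of its incoming edges. These are $O(S)$ items. The root now knows which ports of members lead to members, and to which ones. An escape route exists by strong connectivity, and the root can compute one.

Otherwise $\sigma h\le S$, where $h=\min\{\sigma,D\}$. The root gathers the list of member labels and spreads it for $h$ hops. It sends the list on all its ports in hop 1. In each later hop, the members first reached in the previous hop do the same. A node ignores any list that lacks its own label. This takes $O(\sigma h)=O(S)$ steps.

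Let $U$ be the set of members that sent the list. A shortest path from the root to a non-member has at most $h$ edges, so some member of $U$ has an edge leaving the tree.

Each reached member reports its label and the edge by which it was first reached. Members of $U$ also report their out-degrees. In addition, each member contributes 1, under the label of $u$, if it received the list from $u$. From these $O(\sigma)$ items and sums, the root learns how many edges of each $u\in U$ stay in the tree. It selects a node $u$ for which this number is less than the out-degree.

The root spreads the list again, together with the label of $u$. The members that hear from $u$ report the corresponding edge labels. A missing port of $u$, appended to the reported path to $u$, gives an escape route.

In both cases the root installs the route by sending its at most $S$ port numbers along it. Every node transmits only on behalf of its own tree, so all trees work in parallel. A spanning tree finds no missing port and does nothing. ∎

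**Lemma 2.** *With probability $1-O(S^{-3})$, the labels are distinct and Step 2 produces, in $O(S\log^2S)$ steps, a forest of at most $7S$ trees of depth less than $L$.*

*Proof.* Labels collide with probability at most $n^2/S^8\le S^{-4}$.

Consider a phase. At most one pointer path with $L$ edges starts at each node. Hence a simple path with $L$ edges survives part 2 with probability at most $n(1-1/S)^L\le S^{-4}$. The expected number of dropped pointers is at most $S$. By the Chernoff bound, more than $2S$ are dropped with probability at most $e^{-S/3}$. Exclude these events in all phases.

A node is then on a cycle exactly when it ends a pointer walk with $L$ edges. This is tested in $L$ steps: all nodes signal along their pointers in the first step, and afterwards a node signals only if it has just received a signal. The cycle nodes find their smallest label in $L$ further steps. Thus part 3 takes $O(L)$ steps and leaves a forest of depth less than $L$.

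At most $S$ trees are not small, because one of the following holds.

- If $S\ge\sqrt m$, their number is at most $m/S\le S$.
- If $S\ge\sqrt{nD}$, each has more than $S/D$ members, so their number is at most $nD/S\le S$.
- If $S\ge n^{2/3}$, each has more than $\sqrt S$ members, so their number is at most $n/\sqrt S\le S$.

So at most $S$ roots survive part 1. This also holds when a single tree spans $\mathcal V$.

In a redirected tree, every member follows pointers to the escape route and leaves by its last edge. Each cycle therefore uses at least two redirected trees, and different cycles use different trees. A phase that starts with $N$ trees ends with at most $N/2+3S$. Starting from $n\le S^2$, at most $7S$ remain after $\log_2S$ phases. ∎

**Lemma 3.** *Given the outcome of Lemma 2, Step 3 can be performed in $O(S\log^2S)$ steps with failure probability $O(S^{-3})$.*

*Proof.* The root labels are flooded. All nodes maintain the same partition of the trees into *groups*, initially singletons. One round proceeds as follows.

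For $i=1,\dots,4\log_2S+1$, the tail of each edge gives it mark $i$ independently with probability $2^{-i}$, and informs the head. For each $i$, every node computes the XOR of the labels of its incident edges with mark $i$. These values are combined by XOR at the roots and flooded.

Every node now computes the XOR for each group and each $i$; call the results *candidates*. Both ends of any edge whose label is a candidate report to their roots, stating whether they are its tail or its head. The roots flood these reports with their own labels. Groups joined by a reported edge are merged. There are $O(S\log S)$ items, so the round takes $O(S\log S)$ steps.

Suppose there are $N\ge2$ groups. A given group has $b$ edges with exactly one end in it, where $1\le b\le S^4$. For some $i$ we have $b2^{-i}\in(1/4,1/2]$. Exactly one of these edges gets mark $i$ with probability at least $b2^{-i}(1-b2^{-i})\ge3/16$. Internal edges cancel in the XOR, so that edge is then a candidate.

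The number of groups falls by at least half the number of successful groups. Hence $N-1$ shrinks in expectation by a factor of at most $29/32$ per round. After $O(\log S)$ rounds one group remains, with probability $1-O(S^{-3})$. All nodes then select the same spanning tree from the reported edges. ∎

*Proof of Theorem 1.* In every attempt, transfers preserve $\sum_jy_j=\sum_j\alpha_j\rho_j$ and $\sum_jz_j=\sum_j\alpha_j>0$. If the test succeeds with value $M$, then $M$ is finite and $y_j=Mz_j$ for all $j$. Summing gives $M=x^*$. By Assumption 2, all nodes obtain the same test result.

For Definition 1, let $v_j$ accept $\{\lfloor y_j/z_j\rfloor\}$, $\mathbb Z$ or $\emptyset$ in the three cases of Step 5, and nothing at other times. If all nodes accept $q$, then $qz_j\le y_j\le(q+1)z_j$ for all $j$. So $q\le x^*\le q+1$, whether or not $D$ is valid. This proves part 1.

Let $S\ge R$, and suppose the conclusions of Lemmas 2 and 3 hold. Step 4 takes $O(L)$ steps. Each tree other than the target receives the total mass of its descendants in the linking tree, and gives up that amount plus its own mass. After the second gathering, only the target root has nonzero mass, so the test succeeds.

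Thus every attempt with $S\ge R$ fails with probability $O(S^{-3})$. The attempts up to the first such $S$ take $O(R\log^2R)$ steps in total. Each later attempt adds $O(S^{-2}\log^2S)$ to the expected time. This proves part 2.

The masses reported in Step 4 are partial sums of the initial masses, so their entries are at most $W$ in absolute value. A node that learns of more than $7S$ trees abandons Step 4. Hence, even in a failed attempt, all transmitted integers are polynomially bounded in $W$ and $S$. This proves part 3. ∎

## Appendix B: Proof of Theorem 2

We first construct a random network. Lemma 4 extracts an approximately conserved quantity from any certifying iteration. Lemma 5 shows that such a quantity cannot reliably be drained from a block of the network. We then combine the two.

**The Network.** Let $w=\lceil C_0\ln n\rceil$ for a large constant $C_0$. Put
$$\ell=(2T+1)w,\qquad g=\lfloor(n-2)/(2\ell)\rfloor.$$
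If $c$ is small enough, then $g\ge1$ and $n\le5g\ell$.

There is a *collector*, a *distributor*, and $g$ independent *blocks* of $2\ell$ nodes each. An edge $e^\star$ leads from the collector to the distributor. It is the only edge leaving the former or entering the latter. Each leftover node has an edge from the distributor and an edge to the collector.

A block consists of:

- $\ell$ *input nodes*;
- *track nodes* $(s,i)$, for $0\le s\le T$ and $1\le i\le w$;
- *chain nodes* $c_{s,a}$, for $1\le s\le T$ and $1\le a\le w$.

The distributor has an edge to every input node and track node, with fixed port numbers. Each input node has one outgoing edge, to $(0,1)$. Each node $(T,i)$ has one outgoing edge, to the collector; call these the *final edges*.

*Stage* $s\in\{1,\dots,T\}$ is wired as follows. Let $i_s\equiv s\pmod w$ and write $c_{s,0}=(s-1,i_s)$. For $i\ne i_s$, node $(s-1,i)$ has one outgoing edge, to $(s,i)$. For $a=1,\dots,w$, node $c_{s,a-1}$ has two outgoing edges: a *forward edge* to $c_{s,a}$, and *side edge* $a$. Their port order is uniformly random. Node $c_{s,w}$ has one outgoing edge, to the collector.

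Draw $\tau\in\{1,\dots,w-60\}$ with probabilities $p_a\propto(61/60)^a$. Draw distinct tracks $J_1,\dots,J_{60}\ne i_s$ uniformly. Side edge $a$ leads to
$$
\begin{cases}(s,i_s),&a\le\tau,\\ (s,J_{a-\tau}),&\tau<a\le\tau+60,\\ \text{the collector},&a>\tau+60.\end{cases}
$$
The port orders, $\tau$ and the tuple $J$ are independent, and are drawn afresh for every stage.

Each block also draws a fair bit $b$, and its input nodes get $\rho_j=Kb$. All other nodes get $\rho_j=0$, and all $\alpha_j=1$.

Every node except the distributor has out-degree at most two, so $m\le3n$. Every node reaches the collector within $O(w)$ edges, by following its track to the next chain or final edge. The distributor reaches every node within $O(w)$ edges. So the diameter is $O(\log n)$.

The node names above are used only in the analysis. They have a fixed order in which, for every wiring, all edges except $e^\star$ go forward. If nodes number their incoming edges, let them do so in the order of the tails' names.

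**A Hidden Conservation Law.** An execution on one of these networks has *type* $\omega=(t,q,h)$ if all nodes accept $q$ at step $t\le T$, and $h$ is the sequence of messages on $e^\star$ through step $t$. We consider only executions of positive probability. Since $|q-x^*|\le1$, the number of types is at most
$$
(T+1)(K+3)\,2^{(B+1)T}. \tag{2}
$$

The *trace* of an edge consists of its tail's name, its port number, and its messages through step $t$. For a real function $F$ on traces, define the *defect* of node $v_j$ by
$$
\delta_j=\sum_{e\text{ leaving }v_j}F(e)-\sum_{e\text{ entering }v_j}F(e)-(\rho_j-q-1),
$$
where $F(e)$ denotes the value of $F$ on the trace of $e$.

**Lemma 4.** *For each type $\omega$ there is a function $F$ such that every execution of type $\omega$ has $\delta_j\ge0$ for all $j$, and $\sum_j\delta_j\le2n$.*

*Proof.* The *record* of a node consists of its name, its input, and its incoming and outgoing traces. Finitely many records occur in executions of type $\omega$. Each gives one linear inequality $\delta\ge0$ in the values of $F$, with integer coefficients.

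Suppose this system is infeasible. By Farkas' lemma, there is a finite multiset of records in which every trace is outgoing as often as it is incoming, and
$$
\sum(\rho-q-1)>0. \tag{3}
$$
Create one node for each member of the multiset. For every trace except that of $e^\star$, match its outgoing occurrences with its incoming occurrences. The resulting digraph is acyclic, by the order on names. It has no parallel edges, because the incoming traces of a record have distinct tail names.

Its sources are the copies of the distributor, and its sinks are the copies of the collector. They are equal in number. Since all copies of $e^\star$ have the same trace, we may match sinks to sources in any way.

We choose the matching as in [16]. Take a maximal family of disjoint source–sink pairs in which each source reaches its sink. Join these pairs in a cycle, and match the remaining sinks and sources arbitrarily. By maximality, every remaining source reaches a sink of the family, and every remaining sink is reached from a source of the family. Every node lies on a source-to-sink path, so the result is strongly connected.

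With positive probability, every node draws random bits that produced its record in some execution of type $\omega$. By induction on time, every edge then carries the messages in its trace, and all nodes accept $q$ at step $t$. But (3) says that the minimizer on this network exceeds $q+1$. This contradicts the certifying property.

So the system has a solution $F$, which we set to zero on all other traces. In an execution of type $\omega$ the terms $F(e)$ cancel in the sum of the defects, giving $\sum_j\delta_j=n(q+1-x^*)\le2n$. ∎

**Flows Without Feedback.** A *causal flow* assigns a real amount, of either sign, to each edge leaving a node of a block. The amounts are functions of the wiring, subject to three conditions.

- Every input node emits $\pi/\ell$.
- Every other node emits the total it receives from within the block.
- The amount on port 1 of $c_{s,a}$, for $0\le a<w$, depends only on the wiring of earlier stages and the port orders of $c_{s,0},\dots,c_{s,a-1}$.

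**Lemma 5.** *For every causal flow, the absolute amounts on the final edges sum to at most 1 with probability at most $1-1/300$.*

*Proof.* Let $x_s(i)$ be the amount entering $(s,i)$. Put
$$\psi(x)=1-\cos x,\qquad \Phi_s=\sum_i\psi(x_s(i)).$$
Then $\Phi_0=2$. We use the elementary relations
$$
\psi(x+v)-\psi(x)=\psi(v)\cos x+\sin x\sin v, \tag{4}
$$
$$
|\sin(u+v)-\sin u-\sin v|\le\psi(u)+\psi(v), \tag{5}
$$
$$
(\psi(x+v)-\psi(x))^2\le2\psi(v). \tag{6}
$$

Fix a stage $s$ and condition on the earlier stages. Write $x=x_{s-1}$ and $u_0=x(i_s)$. Let $u_a$ be the amount on the forward edge into $c_{s,a}$, and $v_a$ the amount on side edge $a$. Then $u_{a-1}=u_a+v_a$. The stage subtracts $u_\tau$ from coordinate $i_s$ and adds $v_{\tau+j}$ to coordinate $J_j$, for $j=1,\dots,60$.

By causality, the sequence $(u_a,v_a)_a$ is independent of $(\tau,J)$. The two amounts leaving $c_{s,a-1}$ are fixed before its port order is drawn, so $u_a$ and $v_a$ have the same distribution. Hence (5) gives
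$$
|\mathbb E\sin u_a|\le\tfrac12|\mathbb E\sin u_{a-1}|+\mathbb E\psi(u_a). \tag{7}
$$

Define
$$
A_j=\sum_ap_a\,\mathbb E\psi(u_{a+j}),\qquad H_j=\sum_ap_a\,|\mathbb E\sin u_{a+j}|,
$$
and put $A=\sum_{j=1}^{60}A_j$ and $\varepsilon=\Pr(\tau\le60)$.

For $1\le j\le60$ and $a\ge1$ we have $p_{a+j}\le3p_a$. Since $\psi\le2$, it follows that $A_0\le3A_j+2\varepsilon$. Averaging over $j$ gives
$$
A_0\le A/20+2\varepsilon. \tag{8}
$$
By (7), $H_j\le\frac12H_{j-1}+A_j$ for $0\le j\le60$. Also $H_{-1}\le\varepsilon+\frac32H_0$, because $p_{a+1}\le\frac32p_a$ for $a\ge1$. Therefore
$$
H_0\le4A_0+2\varepsilon\le A/5+10\varepsilon,\qquad \sum_{j=1}^{60}H_j\le H_0+2A. \tag{9}
$$

Let $\Delta=\Phi_s-\Phi_{s-1}$. At most 61 coordinates change, so $|\Delta|\le122$.

Suppose first that $\Phi_{s-1}\le(w-1)/200$. Over $i\ne i_s$, the average of $\cos x(i)$ is then at least $0.995$. Consequently the average of $\sin x(i)$ is at most $0.1$ in absolute value. Each $J_j$ is uniform on these tracks, so (4), (8) and (9) give
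$$
\mathbb E\Delta\ge0.99A-0.1\sum_{j=1}^{60}H_j-A_0-H_0\ge A/2-13\varepsilon.
$$
By (6) and the Cauchy–Schwarz inequality,
$$
\mathbb E\Delta^2\le122(A_0+A)\le130A+244\varepsilon.
$$
Take $\lambda=1/260$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-\lambda\Delta}\le1+\varepsilon$.

If instead $\Phi_{s-1}>(w-1)/200$, then
$$e^{-\lambda\Phi_s}\le\varepsilon':=e^{-\lambda((w-1)/200-122)}.$$

In both cases the conditional expectation of $e^{-\lambda\Phi_s}$ is at most $e^{-\lambda\Phi_{s-1}}+\varepsilon+\varepsilon'$. Both $\varepsilon$ and $\varepsilon'$ decay exponentially in $w$, so we can fix $C_0$ with $\varepsilon+\varepsilon'\le n^{-2}$. Then $\mathbb Ee^{-\lambda\Phi_T}\le e^{-2\lambda}+1/n$. By Markov's inequality, for large $n$,
$$
\Pr(\Phi_T\le1)\le e^{-\lambda}+e^\lambda/n\le1-1/300.
$$
The final edges carry the amounts $x_T(i)$, and $\Phi_T\le\sum_i|x_T(i)|$. ∎

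*Proof of Theorem 2.* Fix a type $\omega=(t,q,h)$, the function $F$ of Lemma 4, and the random bits of the distributor. Simulate $t$ steps in which the distributor receives $h$, regardless of what the collector sends. In this simulation the blocks evolve independently. Call a block *good* if its defects satisfy
$$\sum_j|\delta_j|\le\frac{K\ell}{2\pi}.$$

We claim that each block fails to be good with probability at least $1/600$. Fix the random bits of its nodes, and simulate it with both values of $b$ on the same wiring. Let $F^b(e)$ be the value of $F$ on the trace of $e$ in run $b$. Put
$$
\varphi(e)=\frac{\pi}{K\ell}\bigl(F^1(e)-F^0(e)\bigr).
$$
This is zero on the edges from the distributor. It is also zero on the final edges, since within the block their tails are at distance more than $T$ from the input nodes. If both runs are good, then $\varphi$ satisfies the first two conditions of a causal flow, up to errors whose absolute values sum to at most 1.

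For every wiring, define $\tilde\varphi$ to equal $\varphi$ on port 1 of each two-port node. Determine its other values, in the order of the names, by imposing those two conditions exactly. The trace on port 1 of $c_{s,a}$ depends only on earlier stages and earlier port orders in its chain. So $\tilde\varphi$ is a causal flow.

In the difference $\tilde\varphi-\varphi$, each error travels along a single path and crosses at most one final edge. Hence, if both runs are good, the absolute amounts of $\tilde\varphi$ on the final edges sum to at most 1. By Lemma 5, at least one run fails to be good with probability at least $1/300$. Since $b$ is an independent fair bit, the claim follows.

If the true execution has type $\omega$, it coincides with the simulation. By Lemma 4, the number of blocks that are not good is then at most
$$
\frac{2n}{K\ell/(2\pi)}\le\frac{20\pi g}{K}\le\frac{g}{1200}.
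$$
By the claim and Hoeffding's inequality, this has probability at most $\exp(-2g/1200^2)$.

Summing over the types counted in (2), the probability of settling within $T$ steps is at most
$$
(T+1)(K+3)\,2^{(B+1)T}\exp(-2g/1200^2).
$$
Finally, $g\ge n/(15Tw)\ge BT/(30C_0c)$. For sufficiently small $c$, the probability is therefore at most $1/2$. This is an average over the random network, so the same bound holds for some fixed network. ∎
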